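\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\begin{document}

\begin{center}
{\bf Bayesian credible intervals with exact frequentist coverage for a lower bounded mean with unknown scale}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\sc Summary}
\end{center}
{\small
Consider a linear model with normal or spherically symmetric errors, unknown scale $\sigma$, $\nu\geq 2$ residual degrees of freedom, and a linear parametric function constrained by $\tau\geq 0$. For every $\alpha\in(0,1/2)$, we construct a nonrandomized interval with continuous, finite endpoints that is exact in two senses. Its posterior probability under the improper prior $\tau^{\nu/2}/\sigma$ is $1-\alpha$ for every sample, and its frequentist coverage is $1-\alpha$ throughout the restricted parameter space. The exponent $\nu/2$ may be replaced by any $k$ with $k_0(\alpha)\leq k\leq\nu/4$, for a non-explicit constant $k_0(\alpha)$, so the prior can be held fixed as the sample grows. For normal errors, the solution is unique in a class of equivariant intervals satisfying a monotonicity condition, and this class contains no solution for the truncated Haar prior. The intervals approach Student's interval far from the bound. Near the bound they can be much longer than the usual HPD interval.}

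\section{Introduction}

Student's interval has posterior probability $1-\alpha$ under the right Haar prior $1/\sigma$, and it has frequentist coverage $1-\alpha$. A lower bound on the mean, such as arises in measuring a mass or a signal (Mandelkern, 2002), breaks this agreement. Confidence intervals that respect the bound remain available (Feldman and Cousins, 1998; Lu and Wu, 2026), but they come with no posterior guarantee. Credible intervals remain available too, but their coverage varies with the parameter. For one-sided limits in scalar models, agreement essentially requires a location structure (Lindley, 1958), and Fraser (2011) presents the bounded normal mean as a case where the disagreement is of order one.

For two-sided intervals, research has concentrated on limiting the loss of coverage under the truncated Haar prior. Roe and Woodroofe (2000) and Zhang and Woodroofe (2003) obtained the lower bound $\frac{1-\alpha}{1+\alpha}$ for the HPD interval of a normal mean, with known and unknown variance respectively. Marchand and Strawderman (2006) extended it to symmetric unimodal pivots. Marchand and Strawderman (MS 2013) removed the symmetry by introducing a {\it spending function}, which divides the excluded posterior probability between the two tails. For log-concave pivots the bound was raised to $1-\frac{3\alpha}{2}$ (Marchand et al., 2008; Ghashim, Marchand and Strawderman, 2016). With unknown variance, the simulations of Lu and Wu (2026) show that the HPD interval does undercover.

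We ask whether the spending function can remove the discrepancy altogether. Coverage of {\it at least} $1-\alpha$ is easily had by reporting an upper credible limit, so the issue is equality, for all values of both the mean and the nuisance scale. Duisters and Schmidt-Hieber (2020), who study a related constrained problem, single out the construction of sets that are at once credible and confidence sets as a major challenge. Severini (1993) and Sweeting (1999) used the freedom in placing a credible set to obtain higher order asymptotic agreement in regular problems. On finite and compact parameter spaces, M\"uller and Norets (2016) and Duanmu, Roy and Smith (2020) proved the existence of priors whose possibly randomized credible sets have at least nominal coverage. None of these results gives exact agreement in the present problem.

We show that exact agreement is possible in linear models with spherically symmetric errors, for all $\nu\geq2$ and $\alpha<1/2$, if the truncated Haar prior is multiplied by $\tau^{\nu/2}$. The credibility and coverage requirements determine each endpoint from the other, which gives a recursion for the spending function. The difficulty is that the curves generated by the recursion may fold over and cease to define an interval. An inversion symmetry of the posterior prevents this when the exponent is $\nu/2$. A separate argument handles a large fixed exponent. For the truncated Haar prior itself, folding always occurs.

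Section 2 reduces exact coverage to a functional equation, and Section 3 collects properties of the credible intervals. The main results are proved in Section 4 and illustrated in Section 5.

\section{Definitions and preliminary results}

\subsection{Model, pivot and priors}

\begin{assumption}\label{model}
We observe $Y=Z\beta+\sigma\epsilon$, where $Z$ is $n\times p$ of rank $p$, $\nu=n-p\geq1$, and $\epsilon$ has a fixed spherically symmetric Lebesgue density. The parameter $\theta=(\beta,\sigma)$ satisfies $\sigma>0$ and $\ell'\beta\geq\ell_0$, for given $\ell\neq0$ and $\ell_0$. The level satisfies $0<\alpha<1/2$.
\end{assumption}

Let $\hat\beta$ be the least squares estimator, let $d=(\ell'(Z'Z)^{-1}\ell)^{1/2}$, and put
$$\tau=\frac{\ell'\beta-\ell_0}{d},\quad X=\frac{\ell'\hat\beta-\ell_0}{d},\quad S=\|Y-Z\hat\beta\|,\quad R=\sqrt{(\tau-X)^2+S^2}.$$
We ignore the null event $S=0$. Together with $\nu$ orthonormal coordinates of the residual, $X-\tau$ has a density of the form $\sigma^{-\nu-1}f_1(R^2/\sigma^2)$ on $\mathbb{R}^{\nu+1}$. Hence the pivot $(\tau-X)/S$ is independent of $R$ and has density
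$$g(y)=c_\nu(1+y^2)^{-(\nu+1)/2}.$$
Denote its cdf by $G$. Student's interval is $X\pm zS$, with $z=G^{-1}(1-\alpha/2)$.

For $0\leq k<\nu$, consider the prior density
$$\pi_k(\theta)=\frac{\tau^k}{\sigma}\,\mathbb{I}_{(0,\infty)}(\tau).$$
The truncated Haar prior of MS (2013) is $\pi_0$. Integrating out the other coordinates of $\beta$, and then $\sigma$, gives a posterior density for $\tau$ proportional to $\tau^kR^{-\nu-1}$. As is familiar for such priors (Osiewalski and Steel, 1993), it does not depend on the error density.

For data $(x,s)$ and a value $\tau$, we use the scale free coordinates
$$t=\frac xs,\qquad w=\frac\tau s,\qquad y=w-t,\qquad r=\sqrt{1+y^2},\qquad \rho=\frac wr=\frac\tau R .$$
The pair $(\rho,y)$ determines $(t,w)$ through
\begin{equation}\label{coord}
t=\rho r-y,\qquad w=\rho r .
\end{equation}
The posterior law of $w$ under $\pi_k$, denoted by $P_k$, has density proportional to $w^kg(w-t)$ on $(0,\infty)$.

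\subsection{Regular intervals and their coverage}

We consider equivariant intervals $[s\,l(t),s\,u(t)]$ for $\tau$. Subscripts $l$ and $u$ indicate evaluation at $w=l(t)$ and $w=u(t)$. The tail probabilities of the pivot beyond the endpoints are
$$a=1-G(y_u),\qquad b=G(y_l).$$
For a credible interval, specifying $a$ as a function of $t$ is equivalent to specifying the spending function $P_k(w>u(t))$ of MS (2013).

\begin{definition}\label{regular}
An equivariant interval is {\em regular} if
\begin{enumerate}
\item[(i)] $l$ and $u$ are continuous, $0\leq l<u<\infty$, and there is a finite $t^*$ such that $l(t)=0$ if and only if $t\leq t^*$;
\item[(ii)] $\rho_u$ is strictly increasing on $\mathbb{R}$, $\rho_l$ is strictly increasing on $[t^*,\infty)$, and both tend to $\infty$ with $t$.
\end{enumerate}
\end{definition}

As the next proof shows, regularity makes the associated test of a value $\tau>0$ accept, for each given $R$, an interval of values of the pivot.

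For a regular interval, let $\rho_*=\lim_{t\to-\infty}\rho_u(t)$. For $\rho>\rho_*$, let $A(\rho)$ be the value of $a$ at the point $t$ where $\rho_u(t)=\rho$, and set $A=0$ on $[0,\rho_*]$. For $\rho\geq0$, let $B(\rho)$ be the value of $b$ at the point $t\geq t^*$ where $\rho_l(t)=\rho$. Both functions are continuous. For $A$ at $\rho_*$, this follows from $y_u>-t$.

\begin{lemma}\label{cover}
Under Assumption \ref{model}, a regular interval has coverage
$$C(\theta)=1-E_\theta\left[A(\tau/R)+B(\tau/R)\right].$$
Hence $C(\theta)=1-\alpha$ for all $\theta$ with $\tau\geq0$ whenever
\begin{equation}\label{match}
A(\rho)+B(\rho)=\alpha\quad\hbox{for all }\rho\geq0 .
\end{equation}
For normal errors, (\ref{match}) is also necessary.
\end{lemma}
{\bf Proof.} If $\tau=0$, the interval misses when $t>t^*$, which has probability $G(-t^*)=B(0)$.

Let $\tau>0$. By (\ref{coord}), the map $(t,w)\mapsto(\rho,y)$ is a homeomorphism of $\mathbb{R}\times(0,\infty)$ onto $(0,\infty)\times\mathbb{R}$. It sends the curve $w=u(t)$ to the graph $y=G^{-1}(1-A(\rho))$, $\rho>\rho_*$, which tends to $+\infty$ as $\rho\downarrow\rho_*$. The complement of the curve has two components. Points with $t$ fixed and $w$ near $0$ have $\rho$ near $0$ and $y$ bounded, so $\{w>u(t)\}$ is the component above the graph.

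Similarly, the curve $w=l(t)$, $t>t^*$, is sent to the graph $y=G^{-1}(B(\rho))$, $\rho>0$. Points with $t<t^*$ and $w$ near $0$ lie above this graph, so $\{w<l(t)\}$ is the component below it. Since the pivot is independent of $R$, the conditional probability of a miss given $R$ is $A(\tau/R)+B(\tau/R)$.

Necessity is the classical Neyman structure argument (Lehmann and Romano, 2005, Chapter 4). For normal errors and fixed $\tau>0$, the family $R^2\sim\sigma^2\chi^2_{\nu+1}$ is complete. Thus $A+B=\alpha$ almost everywhere, and everywhere by continuity. \qed

\subsection{Checklist}

The following notation is used from here on.
\begin{itemize}
\item $z=G^{-1}(1-\alpha/2)$ and $t_0=G^{-1}(1-\alpha)$, so that $0<t_0<z$.
\item $\eta=\sqrt{1+t^2}$, so that $r^2=w^2-2tw+\eta^2$.
\item $h(w)=w^kr^2g(y)=c_\nu\,\rho^{\nu-1}w^{k+1-\nu}$.
\item For $0\leq j<\nu$ and an interval $[l,u]$ at a given $t$,
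$$D_j=\int_0^\infty\left\{\mathbb{I}_{[l,u]}(w)-(1-\alpha)\right\}w^jg(w-t)\,dw .$$
It has the sign of $P_j([l,u])-(1-\alpha)$.
\item An interval is {\it credible} if $D_k=0$. A credible interval is {\it left-leaning} if $D_{k-1}\geq0$.
\end{itemize}

\section{Credible intervals: comparisons and monotonicity}

Throughout this section, $1\leq k\leq\nu-1$. We first hold $t$ fixed.

\begin{lemma}\label{fixed}
\begin{enumerate}
\item[(a)] If $l=0$, or if $l>0$ and $b\leq\alpha$, there is a unique finite $u$ for which $[l,u]$ is credible. A credible interval with $b\geq\alpha/2$ has $a\leq\alpha/2$.
\item[(b)] Among credible intervals, $u$ is strictly increasing and $D_{k-1}$ is strictly decreasing in $l$. When $l=0$, we have $D_{k-1}>0$.
\item[(c)] For any bounded interval $[l,u]$ and $0\leq j_1<j_2<j_3<\nu$, there are $c_1\geq0$ and $c_3>0$ such that $D_{j_2}>c_1D_{j_1}+c_3D_{j_3}$.
\item[(d)] A left-leaning interval satisfies $\rho_u>\rho_l$ and
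\begin{equation}\label{pearson}
h(u)>h(l)+k\eta^2D_{k-1}.
\end{equation}
\end{enumerate}
\end{lemma}
{\bf Proof.} {\bf (a)} Under $P_k$, the law of $y$ is $G$ reweighted by the nondecreasing function $(t+y)_+^k$. Hence $P_k(w<l)<b$, which gives the first claim. The weight is also convex, so its even part is nondecreasing in $|y|$. As $g$ is even, it follows that $P_k(|y|\leq z)\leq1-\alpha$. A credible interval with $y_l\geq-z$ must therefore have $y_u\geq z$.

{\bf (b)} Credibility gives $u^kg(y_u)\,du=l^kg(y_l)\,dl$, whence
$$dD_{k-1}=(u^{-1}-l^{-1})\,l^kg(y_l)\,dl .$$
If $l=0$, the integrand of $uD_{k-1}-D_k$ is positive almost everywhere.

{\bf (c)} The function $w^{j_2-j_1}$ is increasing and strictly concave in $w^{j_3-j_1}$, and it vanishes at $0$. Its chord between $l$ and $u$ provides $c_1\geq0$ and $c_3>0$ such that $w^{j_2}-c_1w^{j_1}-c_3w^{j_3}$ is positive on $(l,u)$ and negative for positive $w$ outside $[l,u]$. Multiply by $\{\mathbb{I}_{[l,u]}-(1-\alpha)\}g$ and integrate.

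{\bf (d)} Differentiation gives
$$h'(w)=\left\{k\eta^2w^{k-1}+(\nu-1-2k)\,t\,w^k-(\nu-1-k)\,w^{k+1}\right\}g(w-t).$$
Integrate against $\mathbb{I}_{[l,u]}-(1-\alpha)$ and use $h(0)=0$ and $D_k=0$. This yields
$$h(u)-h(l)=k\eta^2D_{k-1}+(1-\alpha)h(\infty)-(\nu-1-k)D_{k+1}.$$
If $k=\nu-1$, the last term is absent and $h(\infty)=c_\nu>0$. If $k<\nu-1$, then $h(\infty)=0$, and (c) with indices $k-1,k,k+1$ gives $D_{k+1}<0$. This proves (\ref{pearson}). Finally, $h(u)>h(l)$ implies $\rho_u>\rho_l$, because $w^{k+1-\nu}$ is nonincreasing. \qed

\medskip
We now let $t$ vary. Write $D_k$ as an integral in $y$ and differentiate along a $C^1$ family of credible intervals. Then
\begin{equation}\label{dcred}
u^k\,da+l^k\,db=kD_{k-1}\,dt .
\end{equation}
Differentiating (\ref{coord}) gives, at either endpoint,
\begin{equation}\label{drho}
r\,d\rho=dt+\frac{1-ty}{r^2}\,dy .
\end{equation}

\begin{lemma}\label{mono}
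Suppose that a $C^1$ one-parameter family of left-leaning intervals has $t>0$, $b<1/2$, $dt\geq0$, $db\leq0$ and $d\rho_l\geq0$. Then $da\geq0$ and
$$r_u\,d\rho_u\geq\min\left\{1,\frac{t(u-l)}{1-ty_l}\right\}dt .$$
In particular, $\rho_u$ is strictly increasing along the family if $t$ is.
\end{lemma}
{\bf Proof.} Equation (\ref{dcred}) gives $da\geq0$. Since $-t\leq y_l<0$, we have $0<1-ty_l\leq\eta^2$. By (\ref{drho}), the condition $d\rho_l\geq0$ implies $-l^k\,db\leq h(l)\,dt/(1-ty_l)$. Hence, by (\ref{dcred}) and (\ref{pearson}),
$$0\leq u^k\,da\leq\frac{h(l)+k\eta^2D_{k-1}}{1-ty_l}\,dt\leq\frac{h(u)}{1-ty_l}\,dt .$$
At the upper endpoint, (\ref{drho}) reads
$$r_u\,d\rho_u=dt-(1-ty_u)\,\frac{u^k\,da}{h(u)} .$$
If $ty_u\geq1$, this is at least $dt$. Otherwise it is at least $\{1-\frac{1-ty_u}{1-ty_l}\}\,dt=\frac{t(u-l)}{1-ty_l}\,dt$. \qed

\begin{lemma}\label{start}
For the credible intervals $[0,u(t)]$, both $a$ and $\rho_u$ are strictly increasing in $t\in\mathbb{R}$, and $a\to0$ as $t\to-\infty$.
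\end{lemma}
{\bf Proof.} The claims about $a$ follow from (\ref{dcred}), Lemma \ref{fixed}(b) and $y_u>-t$. Lemma \ref{mono} gives the claim about $\rho_u$ for $t>0$.

For $t\leq0$, put $\gamma=-t/\eta\in[0,1)$. We have $\partial\rho/\partial w=(1-ty)/r^3>0$, and $\rho$ increases from $0$ to $1$ with $w$. Thus $\rho_u$ is the posterior $1-\alpha$ quantile of $\rho$. With $N=\sqrt{1-\rho^2+\gamma^2\rho^2}$, the identity $r^2=w^2+2\gamma\eta w+\eta^2$ gives
$$\eta/r=N-\gamma\rho,\qquad 1-ty=\eta rN .$$
The posterior density of $\rho$ is therefore proportional to $\rho^k(N-\gamma\rho)^{\nu-1-k}/N$. This is a function of $\rho$ alone times $\exp\{-\Psi(\gamma\rho/\sqrt{1-\rho^2})\}$, where
$$\Psi(v)=(\nu-1-k)\sinh^{-1}v+\tfrac12\log(1+v^2).$$
Since $v\Psi'(v)$ is strictly increasing for $v>0$, raising $\gamma$ multiplies the density by a strictly decreasing function of $\rho$. So $\rho_u$ is strictly decreasing in $\gamma$, and strictly increasing in $t$. \qed

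\section{Frequentist coverage properties}

\begin{theorem}\label{main}
Under Assumption \ref{model}, suppose that either
\begin{enumerate}
\item[(a)] $\nu\geq2$ and $k=\nu/2$; or
\item[(b)] $k_0(\alpha)\leq k\leq\nu/4$, where $k_0(\alpha)$ is a sufficiently large constant depending only on $\alpha$.
\end{enumerate}
Then there is a regular interval $I(X,S)$, depending only on $(\nu,k,\alpha)$, such that
$$P_{\pi_k}\left(\tau\in I(X,S)\mid Y\right)=1-\alpha\quad\hbox{and}\quad P_\theta\left(I(X,S)\ni\tau\right)=1-\alpha$$
for all $Y$ with $S>0$ and all $\theta$ with $\tau\geq0$. It contains $0$ if and only if $X/S\leq t_0$. For normal errors, it is the only regular interval satisfying both equalities.
\end{theorem}

We first describe the construction and isolate the one condition that it needs.

\subsection{The recursion}

For $\rho\geq0$ and $0\leq a\leq\alpha/2$, set
\begin{equation}\label{step}
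y_l=G^{-1}(\alpha-a),\qquad l=\rho\sqrt{1+y_l^2},\qquad t=l-y_l .
\end{equation}
Let $J(\rho,a)$ be the credible interval at this $t$ with this lower endpoint. It is the interval that (\ref{match}) requires when $A(\rho)=a$. Let $M(\rho,a)$ be the pair $(\rho_u,1-G(y_u))$ at its upper endpoint. By Lemma \ref{fixed}(a), $M$ maps $[0,\infty)\times[0,\alpha/2]$ into itself. It is continuous, and it is $C^1$ for $\rho>0$.

Call a credible interval {\it eligible} if it is of the form $J(\rho,a)$, or of the form $[0,u(t)]$ with $t\leq t_0$. Eligible intervals have $y_l\geq-z$, and hence $y_u\geq z$. The condition we need is the following.

\begin{quote}
{\bf (H)} If an eligible interval is left-leaning and its upper endpoint has coordinates $(\rho_u,a)$, then $J(\rho,a)$ is left-leaning for all $0<\rho\leq\rho_u$.
\end{quote}

\begin{lemma}\label{build}
If $1\leq k\leq\nu-1$ and (H) holds, then exactly one regular credible interval satisfies (\ref{match}). It has $t^*=t_0$, and it is eligible and left-leaning at every $t$.
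\end{lemma}
{\bf Proof.} For $t\leq t_0$, use the credible interval $[0,u(t)]$. Put $\rho_0=0$ and $\rho_1=\rho_u(t_0)$. By Lemma \ref{start}, these intervals define a continuous nondecreasing function $A$ on $[\rho_0,\rho_1]$ which vanishes on $[0,\rho_*]$. Let $\Gamma_1$ be its graph. It consists of at most two arcs, each with a $C^1$ parametrization of its interior: by $\rho$ where $A=0$, and by $t$ elsewhere.

The interval $J$ is left-leaning at every point of $\Gamma_1$. For $\rho>\rho_*$, this follows from Lemma \ref{fixed}(b) and (H). For $0<\rho\leq\rho_*$, apply (H) to $[0,u(t)]$ and let $t\to-\infty$. Finally, $J(0,0)=[0,u(t_0)]$. This last identity also shows that $M$ sends the first point of $\Gamma_1$ to its last point.

Define $\Gamma_{i+1}=M(\Gamma_i)$. Suppose that $\Gamma_i$ is the graph of a continuous nondecreasing function on $[\rho_{i-1},\rho_i]$, and that $J$ is left-leaning on $\Gamma_i$. Along $\Gamma_i$, the quantity $y_l$ in (\ref{step}) is negative and nonincreasing, so $t$ is strictly increasing. Apply Lemma \ref{mono} on each arc. It shows that $\Gamma_{i+1}$ is the graph of a continuous nondecreasing function on an interval $[\rho_i,\rho_{i+1}]$. This graph begins where $\Gamma_i$ ends, and $J$ is left-leaning on it by (H). The induction therefore continues indefinitely.

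If the $\rho_i$ were bounded, the points $(\rho_i,A(\rho_i))$ would converge to a fixed point of $M$. The corresponding interval would be left-leaning with $\rho_u=\rho_l$, contrary to Lemma \ref{fixed}(d). Hence the graphs define $A$ on all of $[0,\infty)$.

As $\rho$ runs through $[0,\infty)$, the value of $t$ attached to $J(\rho,A(\rho))$ increases strictly and continuously from $t_0$ to $\infty$. Use these intervals for $t\geq t_0$. The resulting procedure is regular and credible, and $B=\alpha-A$ by (\ref{step}).

Conversely, for any regular credible interval, (\ref{match}) gives $B(0)=\alpha$ and so $t^*=t_0$. This determines $\Gamma_1$, and (\ref{match}) together with credibility then forces every step above. \qed

\medskip
By Lemmas \ref{cover} and \ref{build}, Theorem \ref{main} follows once (H) is verified.

\subsection{Proof of Theorem \ref{main}(a)}

Let $k=\nu/2$, so that $1\leq k\leq\nu-1$. The argument pairs reciprocal values of $w$, in the manner of the Cauchy--Schl\"omilch substitution. For fixed $t$, define
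$$V=\frac{w-\eta}{r},\qquad\Omega=\frac{w-t}{r}=\frac yr .$$
When $y$ has density $g$, the variable $\Omega$ has density proportional to $(1-\Omega^2)^{k-1}$ on $(-1,1)$. Put $c=z/\sqrt{1+z^2}$, so that $|\Omega|\leq c$ has probability $1-\alpha$.

Direct calculation gives
$$1-V^2=\frac{2(\eta-t)w}{r^2},\qquad\frac{\partial V}{\partial w}=\frac{(\eta-t)(w+\eta)}{r^3}>0 .$$
Thus $V$ increases from $-1$ to $1$, and
\begin{equation}\label{Vlaw}
(1-V^2)^{k-1}\,dV\ \propto\ (w^k+\eta w^{k-1})\,r^{-\nu-1}\,dw .
\end{equation}
The inversion $w\mapsto\eta^2/w$ replaces $r$ by $\eta r/w$ and $V$ by $-V$. Because $2k=\nu$, it also interchanges the two terms on the right of (\ref{Vlaw}). It follows that $|V|$ has the same law under $P_k$ and $P_{k-1}$, and that this is the law of $|\Omega|$ under $g$. The interval $\{|V|\leq c\}$ therefore has $D_k=D_{k-1}=0$. By Lemma \ref{fixed}(b), for a credible interval,
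\begin{equation}\label{lean}
\hbox{left-leaning}\iff V_u\leq c\iff V_l\leq-c .
\end{equation}

Next, $\eta^2=r^2-w^2+2tw$ gives
\begin{equation}\label{VO}
V=\rho-\sqrt{1+\rho^2-2\rho\Omega}.
\end{equation}
Let $\delta(\rho)=(1-c^2)/(2\rho)$, and take a left-leaning interval as in (H). We claim that
$$\Omega_u\leq c+\delta(\rho_u).$$
If $\rho_u\geq c$, this follows from $V_u\leq c$ by squaring in (\ref{VO}). If $\rho_u<c$, the right side exceeds $1$.

Let $0<\rho\leq\rho_u$, and let $\Omega'$ and $V'$ be the values at the lower endpoint of $J(\rho,a)$. Under $g$, the variable $\Omega$ exceeds $\Omega_u$ with probability $a$ and falls below $\Omega'$ with probability $\alpha-a$. Hence $[\Omega',\Omega_u]$ has probability $1-\alpha$. Since $\nu\geq2$, the density of $\Omega$ is even and nonincreasing in $|\Omega|$, so this interval has length at least $2c$. Consequently,
$$\Omega'\leq\Omega_u-2c\leq-c+\delta(\rho_u)\leq-c+\delta(\rho).$$
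This is the inequality $1+\rho^2-2\rho\Omega'\geq(\rho+c)^2$. By (\ref{VO}) it gives $V'\leq-c$, and (H) follows from (\ref{lean}). \qed

\subsection{Proof of Theorem \ref{main}(b)}

Use the Student scale $T=\sqrt\nu\,t$ and $q=\sqrt\nu\,y$. Write $g_\nu$ and $G_\nu$ for Student's density and cdf, and $\phi$ and $\Phi$ for the standard normal ones. Put $\zeta=\Phi^{-1}(1-\alpha)>0$ and $\zeta_2=\Phi^{-1}(1-\alpha/2)$. Constants below depend only on $\alpha$, and statements for large $k$ hold uniformly in $\nu\geq4k$.

For $T>0$, the density of $q$ under $P_j$ is proportional to $(1+q/T)_+^jg_\nu(q)$, whose integral is at least $1/2$. We use the fact that Student tail probabilities exceed normal ones. We also use, for $k\geq3$, $v>0$ and $|q|\geq4v$, the bound
\begin{equation}\label{dom}
\left(1+\frac{v|q|}{k}\right)^kg_\nu(q)\leq\left(1+\frac{q^2}{4k}\right)^{k}\left(1+\frac{q^2}{4k}\right)^{-2k}\leq\left(1+\frac{q^2}{12}\right)^{-3}.
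\end{equation}

\medskip\noindent
{\it Step 1. There is $K\geq1$ such that, for large $k$, every interval $J(\rho,a)$ with $T\leq k/K$ is left-leaning.}

Let $\lambda=(\log4)/\zeta$. Choose $Q\geq4\lambda$ with $2\int_Q^\infty(1+q^2/12)^{-3}dq\leq\alpha/2$. Then choose $K\geq\max(1,2\lambda)$ with $e^{-K/2}<(1-\alpha)(1-\Phi(Q+1))$.

Any interval $J(\rho,a)$ has $b\leq\alpha$, and so $q_l\leq-\zeta$. Hence
\begin{equation}\label{low}
P_j(q<q_l)\leq2\alpha e^{-\zeta j/T}\leq\alpha/2\quad\hbox{for }\lambda T\leq j\leq k .
\end{equation}
If $T\leq k/K$ and $k\geq K(Q+1)$, then
$$P_k(q\leq Q)\leq\left(\frac{T+Q}{T+Q+1}\right)^k\frac{1}{1-\Phi(Q+1)}\leq\frac{e^{-K/2}}{1-\Phi(Q+1)}<1-\alpha,$$
so that $q_u>Q$. Take $j=\lambda T\leq k/2$. For $q\geq0$ we have $(1+q/T)^j\leq(1+\lambda q/k)^k$, and (\ref{dom}) gives $P_j(q>q_u)\leq\alpha/2$. Together with (\ref{low}), this shows that $D_j\geq0$. Lemma \ref{fixed}(c) with indices $j,k-1,k$ now gives $D_{k-1}>0$.

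\medskip
In the remaining steps, $T_1$ and $q_u$ refer to the given interval in (H), and $T_2$ refers to $J(\rho,a)$. The lower endpoint of $J(\rho,a)$ has $|y_l|\leq z\leq y_u$. Since $\rho\leq\rho_u$, (\ref{step}) gives
\begin{equation}\label{jump}
T_2\leq T_1+2q_u .
\end{equation}

\medskip\noindent
{\it Step 2. For large $k$, $T_1<k/(2K)$ implies $T_2\leq k/K$.}

If the given interval lies at $t<t_0$, then by Lemma \ref{start} the bound (\ref{jump}) also holds with that interval replaced by $J(0,0)$. As $\sqrt\nu\,t_0$ is bounded, we may thus assume that the given interval is of the form $J$. By (\ref{low}) with $j=k$, we have $P_k(q>q_u)\geq\alpha/2$.

The ratio $q_+^k/(T_1+q)^k$ is nondecreasing in $q>-T_1$. Hence the posterior law of $q$ at $T_1$ is stochastically smaller than that at $T=0$. The latter has second moment $\nu(k+1)/(\nu-k-2)\leq2(k+1)$. Markov's inequality gives $q_u\leq2\sqrt{(k+1)/\alpha}$, and the claim follows from (\ref{jump}).

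\medskip\noindent
{\it Step 3. The case $T_1\geq k/(2K)$ and $T_2>k/K$.}

For $|\kappa|\leq2K$, consider the following two equations in $q_-<q_+$:
\begin{equation}\label{two}
\int\left\{\mathbb{I}_{[q_-,q_+]}(q)-(1-\alpha)\right\}q^i\left(1+\frac{\kappa q}{k}\right)_+^{k-1}g_\nu(q)\,dq=0,\qquad i=0,1 .
\end{equation}
When $\kappa=k/T>0$ and $q_->-T$, they say that $D_{k-1}=D_k=0$.

By (\ref{dom}) and dominated convergence, the left sides converge as $k\to\infty$, in $C^2$ on compact sets of $(q_-,q_+,\kappa)$. The limits are the same integrals with weight $q^ie^{\kappa q}\phi(q)$. The limiting equations have the solution $q_\pm=\kappa\pm\zeta_2$. Their Jacobian in $(q_-,q_+)$ is nonsingular there, since its determinant is a nonzero multiple of $q_+-q_-$. By the implicit function theorem and compactness, (\ref{two}) has for large $k$ a locally unique solution $q_\pm(\kappa)$, and
\begin{equation}\label{conv}
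q_\pm(\kappa)\to\kappa\pm\zeta_2\quad\hbox{in }C^2[-2K,2K].
\end{equation}
In particular, $q_->-T$ when $T\geq k/(2K)$ and $k$ is large. Symmetry and local uniqueness give $q_-(-\kappa)=-q_+(\kappa)$.

Put $a^*(\kappa)=1-G_\nu(q_+(\kappa))$ and $b^*(\kappa)=G_\nu(q_-(\kappa))$. The sum $a^*+b^*$ is even, equals $\alpha$ at $0$, and converges in $C^2$ to $\Phi(-\zeta_2-\kappa)+\Phi(-\zeta_2+\kappa)$. This limit exceeds $\alpha$ for $\kappa\neq0$ and has second derivative $2\zeta_2\phi(\zeta_2)>0$ at $0$. Hence there is $\varepsilon>0$ such that, for large $k$ and $0\leq\kappa\leq2K$,
$$a^*(\kappa)+b^*(\kappa)\geq\alpha+\varepsilon\kappa^2,\qquad0<(b^*)'(\kappa)\leq1,\qquad q_+(\kappa)\leq L,$$
where $L=2K+\zeta_2+1$.

Let $\kappa_i=k/T_i$ for $i=1,2$. The given interval is left-leaning, so Lemma \ref{fixed}(b) gives $a\geq a^*(\kappa_1)$ and $q_u\leq L$. By (\ref{jump}), $\kappa_2\geq\kappa_1-2L\kappa_1^2/k$. Thus, for $k\geq2L/\varepsilon$,
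$$b^*(\kappa_2)\geq b^*(\kappa_1)-\frac{2L\kappa_1^2}{k}\geq\alpha-a^*(\kappa_1)\geq\alpha-a .$$
By Lemma \ref{fixed}(b) again, $J(\rho,a)$ is left-leaning. Steps 1 and 2 cover all other cases, so (H) holds. \qed

\subsection{Position of the endpoints, and the truncated Haar prior}

The proofs also locate the interval relative to Student's.

\begin{corollary}\label{bounds}
The interval of Theorem \ref{main} satisfies $l(t)\geq t-z$ and $u(t)\geq t+z$ for all $t$. In case (a), with $\Delta=\sqrt{1+t^2}-t$,
\begin{align*}
l(t)&\leq t+(1+z^2)\Delta-z\sqrt{1+(1+z^2)\Delta^2},\\
u(t)&\leq t+(1+z^2)\Delta+z\sqrt{1+(1+z^2)\Delta^2},
\end{align*}
so that $l(t)$ and $u(t)$ equal $t\mp z+O(1/t)$ as $t\to\infty$. In case (b), whenever $T=\sqrt\nu\,X/S\geq k$, each endpoint exceeds that of Student's interval by at most $2k/T$ times the standard error $S/\sqrt\nu$.
\end{corollary}
{\bf Proof.} The lower bounds hold for all eligible intervals. In case (a), use (\ref{lean}) and solve $V=\pm c$, that is, $(y-\Delta)^2=c^2(1+y^2)$. In case (b), Lemma \ref{fixed}(b) bounds the endpoints by $q_\pm(k/T)$. We have $q_\pm(0)=\pm\sqrt\nu\,z$, and (\ref{conv}) gives $q_\pm'\leq2$ once $k_0(\alpha)$ is large enough. \qed

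\medskip
Within the regular class, the change of prior cannot be avoided.

\begin{theorem}\label{haar}
Under Assumption \ref{model} with normal errors and any $\nu\geq1$, no regular interval has both credibility $1-\alpha$ under $\pi_0$ for all data and coverage $1-\alpha$ for all $\theta$ with $\tau\geq0$.
\end{theorem}
{\bf Proof.} Suppose that there is one. By Lemma \ref{cover}, it satisfies (\ref{match}). Credibility under $\pi_0$ means that, at each $t$,
\begin{equation}\label{flat}
a+b=\alpha+(1-\alpha)G(-t).
\end{equation}
For $t\leq t^*$ this reads $1-G(y_u)=\alpha(1-G(-t))$. The tails of $G$ are asymptotically proportional to $|y|^{-\nu}$, so $y_u/|t|\to\alpha^{-1/\nu}$ as $t\to-\infty$. Hence $\rho_*=1-\alpha^{1/\nu}>0$.

For $\rho\in(0,\rho_*)$, define a sequence by $\rho_l(t_1)=\rho$ and $\rho_l(t_{i+1})=\rho_u(t_i)$. Let $a_i$ be the value of $a$ at $t_i$ for $i\geq1$, and let $a_0=0$. By (\ref{match}) and (\ref{flat}),
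$$a_i=a_{i-1}+(1-\alpha)G(-t_i),\qquad a_i<\alpha .$$
Therefore $t_i\to\infty$, and $a_i$ increases to $a_\infty=(1-\alpha)\sum_{i\geq1}G(-t_i)\in(0,\alpha]$. By (\ref{coord}),
$$\frac{t_{i+1}}{t_i}\to\Lambda(a_\infty),\qquad\hbox{where}\quad\Lambda(a)=\left(\frac{1+G^{-1}(\alpha-a)^2}{1+G^{-1}(a)^2}\right)^{1/2}.$$
The function $\Lambda$ is strictly increasing on $(0,\alpha]$, with $\Lambda(\alpha)=\infty$.

Start a second sequence $t_i'$ from some $\rho'\in(\rho,\rho_*)$. Regularity gives $t_i'>t_i$ for all $i$. It follows that $a'_\infty<a_\infty$, and so $\Lambda(a'_\infty)<\Lambda(a_\infty)$. But then $t_i/t_i'\to\infty$, a contradiction. \qed

\section{Examples}

\begin{enumerate}
\item[(A)] ({\bf a nonnegative normal mean}) Let $Y_1,\ldots,Y_n$ be independent $N(\mu,\sigma^2)$, with $\mu\geq0$ and $n\geq3$. This is the problem of Zhang and Woodroofe (2003). The single prior $\mu^{(n-1)/2}/\sigma$ gives exact agreement at every level $\alpha<1/2$. The interval excludes $0$ precisely when the one-sided level $\alpha$ Student test rejects $\mu=0$. The same switching rule holds for the Feldman--Cousins interval with known variance; see Cousins (2011).

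\item[(B)] ({\bf ordered means and signed regression coefficients}) For two normal samples with a common variance, $\mu_1\geq\mu_2$ and $n_1+n_2\geq4$, Theorem \ref{main}(a) applies to $\mu_1-\mu_2$ with the prior $(\mu_1-\mu_2)^{(n_1+n_2-2)/2}/\sigma$. It applies likewise to a regression coefficient of known sign when the other coefficients are unrestricted.

\item[(C)] ({\bf non-normal errors}) The interval does not depend on the error density. The one computed for normal errors is thus exact, in both senses, for multivariate Student errors and all other spherically symmetric densities.

\item[(D)] ({\bf two degrees of freedom}) For $\nu=2$ and $k=1$, each step of the recursion is elementary. Write $t=\cot\varphi$, $y_u=\cot e$ and $y_l=-\cot f$, with angles in $(0,\pi)$. Then $\rho_u=\cos e+t\sin e$ and $\rho_l=t\sin f-\cos f$. Credibility at a given $t$ reads
$$\cos(e+\varphi)+\cos(f-\varphi)=(1-\alpha)(1+\cos\varphi),$$
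and (\ref{match}) at a given $\rho$ reads $\cos e+\cos f=2(1-\alpha)$. For $\alpha=0.1$, we have $t_0=4/3$, where $[l,u]\approx[0,5.11]$. One step leads to $t\approx3.87$, where $[l,u]\approx[2.37,6.65]$. Student's interval at that point is about $[1.81,5.94]$.
\end{enumerate}

\begin{remark}
These intervals pay for exactness with length near the bound. At $t=0$, $u(0)^2$ is $\frac{k+1}{\nu-k}$ times the upper $\alpha$ point of $F_{k+1,\nu-k}$. For $\nu=10$ and $\alpha=0.1$, the upper limit is about $6.4$ standard errors with $k=5$, against $1.8$ under $\pi_0$. With $k=\nu/2$ and $\nu$ large, the posterior concentrates near $\sqrt{x^2+s^2}$ instead of $x$. This is the reason for Theorem \ref{main}(b). With $k$ fixed, Corollary \ref{bounds} shows that in (A), for each $\mu>0$, the endpoints for $\mu$ differ from Student's by $O_p(1/n)$.
\end{remark}

\section{Concluding remarks}

For a lower bounded linear function with unknown scale, credibility and coverage can both be exactly $1-\alpha$ in finite samples, provided that $\nu\geq2$ and $\alpha<1/2$. It suffices to multiply the truncated Haar prior by a suitable power of $\tau$. For normal errors and regular intervals, exact coverage then selects a unique spending function, while no such selection exists under the truncated Haar prior itself.

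Several questions remain. We have not treated $\nu=1$, and we have not shown that the intervals are nested in $\alpha$. Theorem \ref{haar} does not exclude non-regular solutions under $\pi_0$. The proof of Theorem \ref{main}(b) gives no usable value of $k_0(\alpha)$, and finding the smallest exponent that works would shorten the intervals near the bound.

\section*{References}
\small
\noindent Cousins, R.D. (2011). Negatively biased relevant subsets induced by the most-powerful one-sided upper confidence limits for a bounded physical parameter. arXiv:1109.2023.

\medskip\noindent Duanmu, H., Roy, D.M. and Smith, A. (2020). Existence of matching priors on compact spaces. arXiv:2011.03655.

\medskip\noindent Duisters, K. and Schmidt-Hieber, J. (2020). On frequentist coverage of Bayesian credible sets for estimation of the mean under constraints. arXiv:2003.04406.

\medskip\noindent Feldman, G.J. and Cousins, R.D. (1998). Unified approach to the classical statistical analysis of small signals. {\it Physical Review D}, {\bf 57}, 3873--3889.

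\medskip\noindent Fraser, D.A.S. (2011). Is Bayes posterior just quick and dirty confidence? {\it Statistical Science}, {\bf 26}, 299--316.

\medskip\noindent Ghashim, E., Marchand, \'E. and Strawderman, W.E. (2016). On a better lower bound for the frequentist probability of coverage of Bayesian credible intervals in restricted parameter spaces. {\it Statistical Methodology}, {\bf 31}, 43--57.

\medskip\noindent Lehmann, E.L. and Romano, J.P. (2005). {\it Testing Statistical Hypotheses}, 3rd edition. Springer, New York.

\medskip\noindent Lindley, D.V. (1958). Fiducial distributions and Bayes' theorem. {\it Journal of the Royal Statistical Society B}, {\bf 20}, 102--107.

\medskip\noindent Lu, H. and Wu, Q. (2026). Constructing confidence intervals for constrained parameters via valid prior-free inferential models. arXiv:2604.09055.

\medskip\noindent Mandelkern, M. (2002). Setting confidence intervals for bounded parameters (with discussion). {\it Statistical Science}, {\bf 17}, 149--172.

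\medskip\noindent Marchand, \'E. and Strawderman, W.E. (2006). On the behavior of Bayesian credible intervals for some restricted parameter space problems. {\it IMS Lecture Notes--Monograph Series}, {\bf 50}, 112--126.

\medskip\noindent Marchand, \'E. and Strawderman, W.E. (2013). On Bayesian credible sets, restricted parameter spaces and frequentist coverage. {\it Electronic Journal of Statistics}, {\bf 7}, 1419--1431. arXiv:1208.0028.

\medskip\noindent Marchand, \'E., Strawderman, W.E., Bosa, K. and Lmoudden, A. (2008). On the frequentist coverage of Bayesian credible intervals for lower bounded means. {\it Electronic Journal of Statistics}, {\bf 2}, 1028--1042.

\medskip\noindent M\"uller, U.K. and Norets, A. (2016). Coverage inducing priors in nonstandard inference problems. {\it Journal of the American Statistical Association}, {\bf 111}, 1233--1241.

\medskip\noindent Osiewalski, J. and Steel, M.F.J. (1993). Robust Bayesian inference in elliptical regression models. {\it Journal of Econometrics}, {\bf 57}, 345--363.

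\medskip\noindent Roe, B. and Woodroofe, M. (2000). Setting confidence belts. {\it Physical Review D}, {\bf 63}, 013009.

\medskip\noindent Severini, T.A. (1993). Bayesian interval estimates which are also confidence intervals. {\it Journal of the Royal Statistical Society B}, {\bf 55}, 533--540.

\medskip\noindent Sweeting, T.J. (1999). On the construction of Bayes--confidence regions. {\it Journal of the Royal Statistical Society B}, {\bf 61}, 849--861.

\medskip\noindent Zhang, T. and Woodroofe, M. (2003). Credible and confidence sets for restricted parameter spaces. {\it Journal of Statistical Planning and Inference}, {\bf 115}, 479--490.

\end{document}
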